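# A short proof of unique existence for forward-looking evolutionary game dynamics subject to exploration cost

Claude

*Autonomous unpublished manuscript*

***Abstract***

Yoshioka (2026) proved unique global solvability, at large discount rates, for evolutionary game dynamics coupled with a static Hamilton–Jacobi–Bellman equation and a cost constraint. We give a short, self-contained proof that uses the constraint to eliminate the Lagrangian multiplier. Utilities are assumed to be bounded, continuous in the action, and Lipschitz continuous in the action distribution. For the regularized Brown–von Neumann–Nash and replicator models, the original result follows from one contraction for the value function and Picard iteration in time. For the logit model, we also assume that the maximizers of the utility form a null set, and we keep the original entropic condition. A cancellation of entropies and Pinsker's inequality then give the result for every positive discount rate. A separate argument extends the result for the first two models to every positive discount rate and every nonnegative regularization exponent.

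***Keywords***

Evolutionary game dynamics; Cost constraint; Well-posedness; Contraction mapping; Pinsker's inequality

# 1. Introduction

## 1.1 Study background

An evolutionary game dynamic (EGD) with a continuum of actions is a differential equation for a probability measure. Unique solvability in the total variation norm is known for the replicator [11], Brown–von Neumann–Nash (BNN) [4], and logit [7] models. Theorem 1 in Cheung [3] gives a general criterion based on bounded and Lipschitz continuous revision rates.

Yoshioka [14] introduced EGDs whose revision rates are defined only implicitly. At each time, the agents freeze the current distribution and solve a static Hamilton–Jacobi–Bellman (HJB) equation for a value function $\Phi$. This equation contains a Lagrangian multiplier $\eta$, which is fixed by a budget for exploration. Related models include the forward-looking dynamics of Iijima and Oyama [6] and the quasi-stationary mean field games of Mouzouni [9].

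The main result of [14] is the unique existence of global solutions. It is stated there as Proposition 1 (BNN and replicator models) and Proposition 2 (logit model). Both proofs first solve the HJB equation at fixed $\eta$ and differentiate the resulting cost in $\eta$. They then derive Lipschitz estimates for $\Phi$ and $\eta$, combine them, and invoke Cheung's criterion on a ball of signed measures. Together they take thirteen steps and 76 numbered formulas.

The closest later work, Yoshioka and Tanaka [15], treats a regularized logit model with heterogeneous agents and no HJB equation. It also passes through a Lipschitz estimate for the inverse multiplier (Lemma 1 in [15]). We know of no other proof of the result of [14].

## 1.2 Aim and contribution

We prove both propositions of [14] by a shorter route, under assumptions implied by the original ones.

First, for the BNN and replicator models, we solve the constraint before the HJB equation. The constraint gives $\eta$ explicitly in terms of $\Phi$, and substituting it leaves one fixed-point equation. A single inequality then yields existence, uniqueness, and Lipschitz dependence. The explicit formula already appears in [14], in Eq. (81) and in the numerical Algorithm 1; the change is to begin the proof with it.

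Second, for the logit model, we show that no continuity estimate for $\eta$ or $\Phi$ is needed. Any two optimal densities spend the same budget, so they have the same entropy. These entropies cancel when the densities are compared, and Pinsker's inequality bounds their distance directly. This also removes the requirement of a large discount rate.

Third, as a complement that is not used in those proofs, we treat the BNN and replicator models for all positive discount rates and all nonnegative regularization exponents.

The tools are classical. Adding two optimality relations is the usual stability argument in strongly convex optimization (e.g., Theorem 1 in Nesterov [10]; see Vial [13] for strongly convex sets). The dual function that produces the logit multiplier is familiar from Ahmadi-Javid [1] and Hu and Hong [5]. The closed form of the logit value function and the maximum-point bound on $\Phi$ come from [14], and we rederive them. Beyond elementary analysis, we quote only Banach's fixed-point theorem and Pinsker's inequality.

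## 1.3 Structure of this paper

**Section 2** recalls the model. **Section 3** states the assumptions and results, and **Section 4** concludes. In **Appendix**, **Section A.1** contains the whole proof of the result of [14], and **Section A.2** proves the complement.

# 2. Evolutionary game dynamics

Let $\Omega=[0,1]$ be the action space. Let $\mathcal P$ be the set of Borel probability measures on $\Omega$, and $C$ the space of continuous functions on $\Omega$. We write $(a)_+=\max\{a,0\}$. The data are a utility $U:\Omega\times\mathcal P\to\mathbb R$, a discount rate $\delta>0$, and a budget $\varepsilon>0$.

For each $\sigma\in\mathcal P$, the *static system* of [14] asks for a couple $(\eta,\Phi)\in(0,+\infty)\times C$ that satisfies the HJB equation

$$\delta\Phi(x)=\delta U(x,\sigma)+\max_{u}\left\{\int_\Omega u(z)\big(\Phi(z)-\Phi(x)\big)\lambda_\sigma(\mathrm dz)-\eta\int_\Omega F(u(z))\,\lambda_\sigma(\mathrm dz)\right\},\quad x\in\Omega, \tag{1}$$

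and the cost constraint

$$\int_\Omega\int_\Omega F\big(u_x^*(z)\big)\,\lambda_\sigma(\mathrm dz)\lambda_\sigma(\mathrm dx)+R(\eta)=\varepsilon. \tag{2}$$

Here $u_x^*$ is the maximizer in (1). The coefficients are listed in **Table 1**, where $\kappa\in\mathcal P$, $w\in[0,1]$, $\chi>0$, and $\xi\ge0$ are fixed. The choice $w=1$ gives the BNN model, and $w=0$ gives the replicator model.

**Table 1.** Coefficients in the two cases.

| | BNN and replicator | Logit |
|---|---|---|
| Admissible $u$ | nonnegative functions | probability densities |
| $F(v)$ | $v^2/2$ | $v\ln v-v+1$ |
| $\lambda_\sigma$ | $w\kappa+(1-w)\sigma$ | Lebesgue measure |
| $R(\eta)$ | $\chi\eta^{-2-\xi}$ | $0$ |

Given $\mu_0\in\mathcal P$, the forward-looking EGD is

$$\frac{\mathrm d\mu_t(A)}{\mathrm dt}=\int_{x\in A}\int_{z\in\Omega}u_z^*(x)\,\lambda_{\mu_t}(\mathrm dx)\mu_t(\mathrm dz)-\int_{x\in A}\int_{z\in\Omega}u_x^*(z)\,\lambda_{\mu_t}(\mathrm dz)\mu_t(\mathrm dx) \tag{3}$$

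for $t>0$ and Borel sets $A\subset\Omega$. The rates $u^*$ come from the static system at $\sigma=\mu_t$.

***Remark 1*** For the logit model, [14] writes (2) as an inequality and takes $\eta>0$ to be its optimal Lagrangian multiplier. By complementary slackness, this means the equality (2), which is the equation solved there (Eq. (108) in [14]).

# 3. Mathematical analysis

## 3.1 Preparation

We use the maximum norm $\|\cdot\|_\infty$, the $L^1(\mathrm dz)$ norm $\|\cdot\|_1$, and the total variation norm $\|\mu\|_{\rm TV}=\sup_{|f|\le1}|\int_\Omega f\,\mathrm d\mu|$. Under the last norm, $\mathcal P$ is a closed convex subset of the Banach space of finite signed measures.

For probability densities $p,q$ on $\Omega$, Pinsker's inequality (e.g., Lemma 2.5 in Tsybakov [12]) states that

$$D(q\,|\,p):=\int_\Omega q\ln\frac qp\,\mathrm dz\ \ge\ \frac12\|p-q\|_1^2. \tag{4}$$

For $m>0$ and $\sigma\in\mathcal P$, we set

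$$p_{m,\sigma}(z)=\frac{e^{U(z,\sigma)/m}}{\int_\Omega e^{U(y,\sigma)/m}\,\mathrm dy}. \tag{5}$$

***Assumption 1***

*The following hold for all $\sigma,\omega\in\mathcal P$, with constants $\bar U,L_U,\underline m>0$. The last two conditions are required only for the logit model.*

***(B1) Boundedness and continuity.*** $U(\cdot,\sigma)\in C$ *and* $0\le U(\cdot,\sigma)\le\bar U$.

***(B2) Lipschitz continuity.*** $\|U(\cdot,\sigma)-U(\cdot,\omega)\|_\infty\le L_U\|\sigma-\omega\|_{\rm TV}$.

***(B3) Profile.*** *The set of maximizers of $U(\cdot,\sigma)$ has Lebesgue measure zero.*

***(B4) Entropic condition.*** *Every solution $m>0$ of the following equation satisfies $m\ge\underline m$:*

$$\int_\Omega p_{m,\sigma}\ln p_{m,\sigma}\,\mathrm dz=\varepsilon. \tag{6}$$

Assumption 1 in [14] implies these conditions. Its parts (A2) and (A4) give **(B1)**. Its parts (A3) and (A5), restricted to $\mathcal P$, are exactly **(B2)** and **(B4)**. Its part (A1) requires, among other things, that there be finitely many maximizers, which gives **(B3)**.

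## 3.2 Problem formulation

A *solution* of (3) is a map $\mu:[0,+\infty)\to\mathcal P$ with the given initial value that is continuous, is differentiable for $t>0$, and satisfies the equation. Continuity and differentiability refer to the total variation norm. We will write both models in the following form, for which solutions are defined in the same way.

***Lemma 1***

*Let $c>0$ and let $Q:\mathcal P\to\mathcal P$ be Lipschitz continuous. For each $\mu_0\in\mathcal P$, there is exactly one solution of*

$$\frac{\mathrm d\mu_t}{\mathrm dt}=c\big(Q(\mu_t)-\mu_t\big),\quad t>0. \tag{7}$$

This is the standard Picard argument with the weighted metric of Bielecki [2]. The iteration stays in $\mathcal P$, so the model does not have to be extended to signed measures.

## 3.3 Difference maximization case: BNN and replicator models

Pointwise maximization in (1) gives $u_x^*(z)=(\Phi(z)-\Phi(x))_+/\eta$. Define

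$$H(\varphi,\sigma)(x)=\frac12\int_\Omega\big(\varphi(z)-\varphi(x)\big)_+^2\,\lambda_\sigma(\mathrm dz). \tag{8}$$

The static system then reads

$$\Phi=U(\cdot,\sigma)+\frac{H(\Phi,\sigma)}{\delta\eta}, \tag{9}$$

$$\frac1{\eta^2}\int_\Omega H(\Phi,\sigma)\,\mathrm d\lambda_\sigma+\frac{\chi}{\eta^{2+\xi}}=\varepsilon. \tag{10}$$

***Proposition 1***

*Assume **(B1)-(B2)**, $\xi=0$, and*

$$\delta>\delta_0:=\frac{2\bar U}{\underline\eta}+\frac{\bar U^3}{2\varepsilon\underline\eta^3},\qquad\text{where}\quad\underline\eta=\sqrt{\chi/\varepsilon}. \tag{11}$$

*For every $\sigma\in\mathcal P$, the system (9)-(10) has exactly one solution $(\eta(\sigma),\Phi(\cdot,\sigma))$. It satisfies*

$$0\le\Phi(\cdot,\sigma)\le\bar U,\qquad \underline\eta\le\eta(\sigma)\le\bar\eta:=\sqrt{(\chi+\bar U^2/2)/\varepsilon}.$$

*For every $\mu_0\in\mathcal P$, the EGD (3) has exactly one solution $\mu_t\in\mathcal P$ $(t\ge0)$.*

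The proof in [14] requires $\delta>4\bar U/\underline\eta+8\bar U^3/(\varepsilon\underline\eta^3)$ (Eq. (88) there), so (11) covers its whole range. Our strategy is to solve (10) for $\eta$ and insert the result into (9). The nonlinear term becomes $\delta^{-1}$ times a Lipschitz map of $(\Phi,\sigma)$ that does not involve $\delta$.

## 3.4 Value maximization case: Logit model

Let $p=e^{\Phi/\eta}/\int_\Omega e^{\Phi/\eta}\mathrm dz$. For a probability density $u$, the expression in braces in (1) equals

$$\eta\ln\int_\Omega e^{\Phi/\eta}\,\mathrm dz-\Phi(x)-\eta D(u\,|\,p).$$

By (4), its unique maximizer is $u_x^*=p$. The static system is therefore

$$(\delta+1)\Phi=\delta U(\cdot,\sigma)+\eta\ln\int_\Omega e^{\Phi/\eta}\,\mathrm dz,\qquad \int_\Omega p\ln p\,\mathrm dz=\varepsilon, \tag{12}$$

and the right-hand side of (3) is $\int_Ap\,\mathrm dz-\mu_t(A)$.

***Proposition 2***

*Assume **(B1)-(B4)**, and let $\delta>0$ be arbitrary. For every $\sigma\in\mathcal P$, the system (12) has exactly one solution $(\eta(\sigma),\Phi(\cdot,\sigma))$. It satisfies*

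$$0\le\Phi(\cdot,\sigma)\le\bar U,\qquad \frac{\delta}{\delta+1}\,\underline m\le\eta(\sigma)\le\frac{\bar U}{\varepsilon}.$$

*For every $\mu_0\in\mathcal P$, the EGD (3) has exactly one solution $\mu_t\in\mathcal P$ $(t\ge0)$.*

The dynamic depends on $(\eta,\Phi)$ only through $p$, so our strategy is to estimate $p$ alone. The same estimate shows that the multiplier is unique.

## 3.5 Some remarks

**Propositions 1-2** contain the propositions with the same numbers in [14]. **Table 2** shows how the main parts of the original proofs are replaced. In the logit case, the original proof also obtains Lipschitz continuity of $\eta$ and $\Phi$ along the way. This is not part of the proposition, and we do not derive it.

**Table 2.** Comparison of the proofs. Equation numbers in the left column refer to [14].

| Part of the proof in [14] | Replacement |
|---|---|
| BNN and replicator: derivative of the HJB solution in $\eta$ and monotonicity of the cost, (61)-(70) | Not needed |
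| BNN and replicator: contraction at fixed $\eta$ and coupled Lipschitz estimates, (59)-(60), (76)-(90) | The inequality (15) |
| Logit: contraction for the HJB equation, (102)-(105) | A linear equation for one constant |
| Logit: Lipschitz estimates for $\Phi$, the entropy, and $\eta$, and a uniform lower bound on a variance, (115)-(128) | The identity (18) and Pinsker's inequality |
| Extension to signed measures and Cheung's criterion | **Lemma 1** |

The computations in [14] include $\delta=1$ and $\xi>0$, so it is useful to know that the parameter restrictions in **Proposition 1** can be removed.

***Proposition 3***

*Assume **(B1)-(B2)**, and let $\delta>0$ and $\xi\ge0$ be arbitrary. Then the conclusions of **Proposition 1** hold with $\underline\eta=(\chi/\varepsilon)^{1/(2+\xi)}$ and $\bar\eta=\underline\eta+\delta\bar U/\varepsilon$.*

None of our proofs uses the dimension of $\Omega$. They apply without change to $\Omega=[0,1]^d$.

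# 4. Conclusion

We reproved the unique existence result of [14] by using the cost constraint to eliminate the multiplier. This was done by substitution for the quadratic cost and by cancellation for the entropic cost. Under **Assumption 1**, **Propositions 2-3** also show that the discount rate need not be large. Our treatment of the BNN and replicator models relies on $\chi>0$, and we do not address the unregularized case.

# Appendix

## A.1 Proofs

***Proof of Lemma 1***

Let $L>0$ be a Lipschitz constant of $Q$. By variation of constants, the solutions of (7) are exactly the fixed points of

$$(\Gamma\mu)_t=e^{-ct}\mu_0+\int_0^tc\,e^{-c(t-s)}Q(\mu_s)\,\mathrm ds$$

among continuous paths $[0,+\infty)\to\mathcal P$, where $\mu_0$ denotes the prescribed initial value. The right-hand side is an average of probability measures, so $\Gamma$ preserves this set of paths.

The set is complete under the metric $\varrho(\mu,\nu)=\sup_{t\ge0}e^{-cLt}\|\mu_t-\nu_t\|_{\rm TV}$. Moreover,

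$$\|(\Gamma\mu)_t-(\Gamma\nu)_t\|_{\rm TV}\le cL\,\varrho(\mu,\nu)\int_0^te^{-c(t-s)}e^{cLs}\,\mathrm ds\le\frac{L}{L+1}\,e^{cLt}\varrho(\mu,\nu).$$

Hence $\Gamma$ is a contraction and has exactly one fixed point. □

***Proof of Proposition 1***

***Step 1. Elimination of the multiplier***

Let $K=\{\varphi\in C:0\le\varphi\le\bar U\}$. Every solution $\Phi\in C$ of (9) lies in $K$, because $H(\Phi,\sigma)$ is nonnegative and vanishes at a maximizer of $\Phi$. Since $\xi=0$, the constraint (10) says that $\eta=E(\Phi,\sigma)$, where

$$E(\varphi,\sigma)=\left(\frac{\chi+\int_\Omega H(\varphi,\sigma)\,\mathrm d\lambda_\sigma}{\varepsilon}\right)^{1/2}. \tag{13}$$

On $K\times\mathcal P$ we have $0\le H\le\bar U^2/2$, and hence $\underline\eta\le E\le\bar\eta$. Define $T:K\times\mathcal P\to K$ by

$$T(\varphi,\sigma)=\min\left\{\bar U,\ U(\cdot,\sigma)+\frac{H(\varphi,\sigma)}{\delta E(\varphi,\sigma)}\right\}. \tag{14}$$

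The truncation has no effect at a fixed point $\varphi$. Indeed, if $\varphi(x)=\bar U$, then $H(\varphi,\sigma)(x)=0$, so the second entry of the minimum is at most $\bar U$. Thus the solutions of (9)-(10) are exactly the couples $(E(\Phi,\sigma),\Phi)$ with $\Phi\in K$ and $\Phi=T(\Phi,\sigma)$.

***Step 2. Contraction***

Take $(\varphi,\sigma),(\psi,\omega)\in K\times\mathcal P$, and put $s=\|\sigma-\omega\|_{\rm TV}$ and $d=\|\varphi-\psi\|_\infty+\bar Us/2$.

The integrand $\frac12(\varphi(z)-\varphi(x))_+^2$ lies in $[0,\bar U^2/2]$. It changes by at most $2\bar U\|\varphi-\psi\|_\infty$ when $\varphi$ is replaced by $\psi$. Each replacement of $\lambda_\sigma$ by $\lambda_\omega$ changes its single or double integral by at most $\bar U^2s/2$. Hence both $H$ and $\int_\Omega H\,\mathrm d\lambda$ change by at most $2\bar Ud$.

By (13) and $E\ge\underline\eta$, the number $E$ changes by at most $\bar Ud/(\varepsilon\underline\eta)$. Therefore $H/E$ changes by at most

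$$\frac{2\bar Ud}{\underline\eta}+\frac{\bar U^2}{2\underline\eta^2}\cdot\frac{\bar Ud}{\varepsilon\underline\eta}=\delta_0d.$$

With **(B2)**, this gives

$$\|T(\varphi,\sigma)-T(\psi,\omega)\|_\infty\le\frac{\delta_0}{\delta}\|\varphi-\psi\|_\infty+\left(L_U+\frac{\delta_0\bar U}{2\delta}\right)s. \tag{15}$$

Taking $\sigma=\omega$ shows that $T(\cdot,\sigma)$ is a contraction of $K$, so it has a unique fixed point $\Phi(\cdot,\sigma)$. Taking $\varphi,\psi$ to be the fixed points for $\sigma,\omega$ gives

$$\|\Phi(\cdot,\sigma)-\Phi(\cdot,\omega)\|_\infty\le\frac{\delta L_U+\delta_0\bar U/2}{\delta-\delta_0}\,s.$$

Since $E$ is Lipschitz continuous, so is $\eta(\sigma)=E(\Phi(\cdot,\sigma),\sigma)$.

***Step 3. EGD***

Put $c=\bar U/\underline\eta$. The rate $r_\sigma(x,z)=(\Phi(z,\sigma)-\Phi(x,\sigma))_+/\eta(\sigma)$ lies in $[0,c]$ and is Lipschitz continuous in $\sigma$, uniformly in $(x,z)$. Let $V(\sigma)$ be the right-hand side of (3) at $\mu_t=\sigma$. Its two terms are trilinear in $(r_\sigma,\lambda_\sigma,\sigma)$, so

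$$\|V(\sigma)-V(\omega)\|_{\rm TV}\le2\|r_\sigma-r_\omega\|_\infty+4c\|\sigma-\omega\|_{\rm TV}.$$

Also $V(\sigma)(\Omega)=0$ by Fubini's theorem, and $V(\sigma)(A)\ge-c\,\sigma(A)$ for every Borel set $A$. Hence $Q(\sigma)=\sigma+V(\sigma)/c$ is a Lipschitz map of $\mathcal P$ into itself. With this $Q$, (3) is (7), and **Lemma 1** applies. □

***Proof of Proposition 2***

***Step 1. HJB equation***

Fix $\sigma\in\mathcal P$ and $\eta>0$, and put $f=U(\cdot,\sigma)$ and $m=(\delta+1)\eta/\delta$. The first equation in (12) forces $\Phi=\delta f/(\delta+1)+k$ for a constant $k$. For such $\Phi$, it reduces to $\delta k=\eta\ln\int_\Omega e^{f/m}\mathrm dz$. Its only solution is therefore

$$\Phi=\frac{\delta}{\delta+1}f+\frac{1}{\delta+1}\,m\ln\int_\Omega e^{f/m}\,\mathrm dz. \tag{16}$$

This is a convex combination of two quantities in $[0,\bar U]$, so $0\le\Phi\le\bar U$. Moreover $p=p_{m,\sigma}$, so the second equation in (12) is (6).

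Every solution of (6) satisfies $\underline m\le m\le\bar U/\varepsilon$, by **(B4)** and $\ln p_{m,\sigma}\le\bar U/m$. This gives the stated bounds on $\eta$.

***Step 2. Existence of the multiplier***

Let $M=\max f$, and define for $m>0$

$$J(m)=m\left(\varepsilon+\ln\int_\Omega e^{(f-M)/m}\,\mathrm dz\right),\qquad\text{so that}\quad J'(m)=\varepsilon-\int_\Omega p_{m,\sigma}\ln p_{m,\sigma}\,\mathrm dz. \tag{17}$$

As $m\to0$, the $L^{1/m}$ norm of the continuous function $e^{f-M}$ tends to its maximum $1$, so $J(m)\to0$. The integral $\int_\Omega e^{(f-M)/m}\mathrm dz$ tends to $0$ by **(B3)** and dominated convergence, so $J(m)<0$ for small $m$. Finally, $J(m)\ge\varepsilon m-\bar U\to+\infty$ as $m\to+\infty$. Thus $J$ attains its minimum at some $m\in(0,+\infty)$. There $J'(m)=0$, which is (6).

***Step 3. Cancellation of entropies and the EGD***

Let $m$ and $n$ be any solutions of (6) for $\sigma$ and $\omega$, respectively. Write $p=p_{m,\sigma}$, $q=p_{n,\omega}$, and $g=U(\cdot,\omega)$. We have $\int_\Omega q\ln q\,\mathrm dz=\int_\Omega p\ln p\,\mathrm dz$, and $\ln p-f/m$ is constant. Hence

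$$m\,D(q\,|\,p)=m\int_\Omega(p-q)\ln p\,\mathrm dz=\int_\Omega(p-q)f\,\mathrm dz. \tag{18}$$

By symmetry, $n\,D(p\,|\,q)=\int_\Omega(q-p)g\,\mathrm dz$. Adding the two identities, and using (4) and $m,n\ge\underline m$, we get

$$\underline m\,\|p-q\|_1^2\le\int_\Omega(p-q)(f-g)\,\mathrm dz\le\|p-q\|_1\|f-g\|_\infty.$$

By **(B2)**,

$$\|p-q\|_1\le\frac{L_U}{\underline m}\|\sigma-\omega\|_{\rm TV}. \tag{19}$$

If $\sigma=\omega$, then $p=q$, so $(1/m-1/n)f$ is constant. Since $f$ is not constant by **(B3)**, we have $m=n$. Thus (12) has exactly one solution.

The map $Q(\sigma)=p\,\mathrm dz$ from $\mathcal P$ to itself is now well defined, and it is Lipschitz continuous by (19). The EGD (3) is (7) with $c=1$, so **Lemma 1** applies. □

## A.2 Arbitrary discount rates and regularization exponents

In this section we solve the HJB equation at fixed $\eta$, as in [14], and rewrite the constraint as in Eq. (61) there. Two standard devices remove the restriction on $\delta$. One is uniformization (Lippman [8]). The other is comparison at a maximum point, which gives a continuous dependence estimate of the kind used in quasi-stationary mean field games [9].

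***Proof of Proposition 3***

The constraint (10) forces $\eta\ge\underline\eta$, so we consider only such $\eta$. As before, every continuous solution of (9) lies in $K$.

***Step 1. HJB equation***

Let $h(a,b)=\bar Ua+\frac12(b-a)_+^2$ on $[0,\bar U]^2$. Its two partial derivatives are nonnegative and sum to $\bar U$. Hence $0\le h\le\bar U^2$, and $h$ is $\bar U$-Lipschitz for the maximum norm. On $K$, (9) is equivalent to

$$\Phi(x)=\frac{\delta\eta\,U(x,\sigma)+\int_\Omega h\big(\Phi(x),\Phi(z)\big)\lambda_\sigma(\mathrm dz)}{\delta\eta+\bar U}.$$

The right-hand side maps $K$ into $K$ and is a contraction with constant $\bar U/(\delta\eta+\bar U)$. So (9) has a unique solution $\varphi_{\eta,\sigma}$.

***Step 2. Comparison***

Let $\varphi=\varphi_{\eta,\sigma}$, $\psi=\varphi_{\zeta,\omega}$, and $s=\|\sigma-\omega\|_{\rm TV}$, where $\eta,\zeta\ge\underline\eta$. At a maximizer $x$ of $\varphi-\psi$, we have $\varphi(z)-\varphi(x)\le\psi(z)-\psi(x)$ for all $z$. Hence

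$$H(\varphi,\sigma)(x)\le H(\psi,\sigma)(x)\le H(\psi,\omega)(x)+\bar U^2s/2.$$

Subtracting the two equations (9) at $x$ gives

$$\max(\varphi-\psi)\le\left(L_U+\frac{\bar U^2}{2\delta\underline\eta}\right)s+\frac{\bar U^2}{2\delta}\left(\frac1\eta-\frac1\zeta\right)_+\le c_1\big(s+(\zeta-\eta)_+\big), \tag{20}$$

where $c_1$ depends only on $L_U,\bar U,\delta,\underline\eta$. In particular, $\varphi_{\eta,\sigma}$ is nonincreasing in $\eta$. Exchanging $\varphi$ and $\psi$ shows that it is also Lipschitz continuous in $(\eta,\sigma)$.

***Step 3. Cost constraint and the EGD***

By (9), the constraint (10) is equivalent to

$$\varepsilon\eta=G(\eta,\sigma):=\delta\int_\Omega\big(\varphi_{\eta,\sigma}-U(\cdot,\sigma)\big)\,\mathrm d\lambda_\sigma+\chi\eta^{-1-\xi}. \tag{21}$$

The integrand lies in $[0,\bar U]$. The function $G(\cdot,\sigma)$ is continuous and decreasing, and $\varepsilon\underline\eta\le G(\underline\eta,\sigma)\le\varepsilon\bar\eta$. Therefore (21) has exactly one solution $\eta(\sigma)$, and it lies in $[\underline\eta,\bar\eta]$.

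Suppose that $\eta=\eta(\sigma)\ge\zeta=\eta(\omega)$. Then (20) gives $\varphi_{\eta,\sigma}-\varphi_{\zeta,\omega}\le c_1s$, so

$$0\le\varepsilon(\eta-\zeta)=G(\eta,\sigma)-G(\zeta,\omega)\le\delta(c_1+L_U+\bar U)\,s.$$

Thus $\eta(\sigma)$ is Lipschitz continuous. By (20), so is $\Phi(\cdot,\sigma)=\varphi_{\eta(\sigma),\sigma}$. **Step 3** in **Proof of Proposition 1** now applies unchanged. □
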